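\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\I}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Limit laws of the upper order statistics for exchangeable and transitive Marshall-Olkin distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Marshall-Olkin (MO) system, the lifetimes of $n$ components are ended by independent shocks, each hitting a subset of the components. Barrera and Lagos obtained limit laws for the last failure times when the shocks come from one fixed L\'evy subordinator in the normal domain of attraction of a stable law. They asked what replaces the index of stability in other MO models.
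We answer this question for all exchangeable MO distributions, and more generally for mixtures of negatively associated shocks with equal marginals, with rates that depend arbitrarily on $n$. For $k=o(n)$, the $k$-th last failure time concentrates if and only if an explicit ratio $\kappa$ of truncated moments tends to zero. Its law is then within $C(\kappa+(\log (n/k))^{-2})^{1/4}$ of an explicit infinitely divisible law in Kolmogorov distance, with $C$ absolute. In the concentrated regime this gives a necessary and sufficient condition for convergence and the complete list of limits. In the other regime the nondegenerate limits are passage times of subordinators, apart from one compound Poisson case in which we obtain only two-sided bounds.
For MO distributions that are merely invariant under a transitive group, and for fixed $k$, we prove that concentration still holds when large shocks are rare. We also show that in this class every probability law is a possible limit of the last failure time.
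\end{abstract}

\section{Introduction}

This paper is about the last failures in a large system whose lifetimes follow a \emph{Marshall-Olkin} (MO) distribution \cite{MO}. In such a system each subset of the $n$ components has its own exponential clock, and when the clock rings, every working component of the subset fails. If the system needs $k$ components to operate, its lifetime is the $k$-th largest of the $n$ failure times.

Barrera and Lagos \cite{BL} studied this time in the \emph{L\'evy-frailty} (LFMO) subfamily of \cite{MS}, where the shocks are generated by a subordinator. Their main theorem gives normal limits, stable limits, and negative powers of stable variables. It requires that the subordinator does not depend on $n$, that it lies in the normal domain of attraction of a stable law, and that $k$ grows slowly. The index of stability decides whether the failure time concentrates. They conjectured that for general MO distributions the frequency of massive shocks plays this role, and they raised the problem of finding the right parameter.

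We remove all three requirements, and we also leave the LFMO family. Our basic object is the subordinator that jumps by $-\log(1-|V|/n)$ when a shock hits the set $V$. It is defined for every MO distribution, and we investigate how much it says about the last failures.

\paragraph{Main contributions}
We prove three theorems. The first two hold under a negative association hypothesis which is satisfied by every exchangeable MO distribution and involves no condition on the rates.

First, we prove a bound that is valid in each finite dimension. It compares the $k$-th last failure time with an explicit infinitely divisible variable. The error depends only on $\log(n/k)$ and on one ratio $\kappa\in[0,1]$ of truncated moments, and the exponent in the bound is optimal for this approximation.

Second, for $k=o(n)$ we show that concentration is equivalent to $\kappa\to0$. In that case we give a necessary and sufficient condition for convergence in distribution, and we determine all the limits. For the maximum they are exactly the independent sums of a nonnegative multiple of a Gumbel variable and an infinitely divisible variable with no positive jumps. Without concentration, the nondegenerate limits are passage times of subordinators, except possibly in one compound Poisson case.

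Third, we assume only transitive symmetry. For fixed $k$ we prove the conjecture of \cite{BL} as a statement about concentration, with an explicit meaning of ``massive'' in each direction. As a statement about limit laws it is false: every law on $\R$ is a limit of the maximum in transitive models whose shocks all have size $o(n)$.

\paragraph{Literature review}
The strongest result we know for a fixed driving law is due to Gnedin, Iksanov, Negadajlov and R\"osler \cite[Theorem 2.1]{GINR}. They treat the last occupied box of the Bernoulli sieve, which is the discrete-time analogue of the LFMO maximum. For a fixed nonlattice step law, they show that a nondegenerate limit exists exactly when the step law is attracted to a stable law or has a slowly varying tail. The limits are normal, stable or Mittag-Leffler. The reduction of the maximum to a passage time over the level $\log n$ is used there and in \cite{BL}. Passage times also appear as limits for mixed coherent systems with LFMO lifetimes in \cite{LBRV}.

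The MO maximum is also the continuous-time cover time of a coupon collector who draws random subsets. Exchangeable subsets were studied by Vatutin and Mikhailov \cite{VM}, Sellke \cite{Sellke} and Ivchenko \cite{Iv}; the last of these finds the limit law when the distribution of the subset size is fixed. Aldous \cite{Aldous} characterized concentration for arbitrary subsets in terms of the last set to be covered, whose law is usually unknown. Falgas-Ravry, Larsson and Markstr\"om \cite{FLM} gave checkable sufficient conditions. These cover several exchangeable and negatively correlated cases, as well as subsets of size $n^{o(1)}$ with equal marginals. Our criterion for exchangeable models is both explicit and necessary, and for transitive models we reach size $o(n)$.

Three ideas come from elsewhere. Splitting the jumps at a quantile and using the large ones for smoothing goes back to Kolmogorov's uniform limit theorem \cite{Kolm}. Our transitive concentration result is an application of Bourgain's sharp threshold theorem \cite{Friedgut}, in the optimal form of Keevash, Lifshitz, Long and Minzer \cite{KLLM}. Finally, Ahlberg and Steif \cite{AS} showed that the threshold of a monotone Boolean function can have any limit law. The symmetry in their examples acts on the variables, which here are the shocks. We need symmetry of the components together with small shocks, and we give a separate construction.

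\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min(x,y)$. The unit mass at $x$ is $\delta_x$, and $\Rightarrow$ denotes convergence in distribution. The letter $C$ stands for absolute constants. A sequence of positive variables $Y_n$ \emph{concentrates} if $Y_n/c_n\to1$ in probability for some constants $c_n>0$. An infinitely divisible law has characteristic function
\[
\exp\Big(i\gamma u+\int_\R\Big(e^{iuy}-1-\frac{iuy}{1+y^2}\Big)\frac{1+y^2}{y^2}\,\Theta(dy)\Big)
\]
for a unique real $\gamma$ and a unique finite measure $\Theta$, its \emph{Khintchine measure}. The law has \emph{no positive jumps} if $\Theta((0,\infty))=0$. This includes normal laws and constants.

\paragraph{Organization of this paper}
Section~\ref{sec:prelim} introduces the models and their parameters. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} works out some examples. The proofs are in Section~\ref{sec:proof}, with two lemmas deferred to the appendix.

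\section{Preliminaries}\label{sec:prelim}

We first describe the MO distributions that we consider, and then the quantities in which our results are expressed.

\subsection{Marshall-Olkin distributions driven by a subordinator}

\begin{definition}[MO distribution]
For each nonempty $V\subseteq[n]$ let $Z_V$ be exponential with rate $\lambda_V\ge0$, all independent, and suppose that each $i\in[n]$ lies in a set of positive rate. The vector $T$ with $T_i=\min\{Z_V:i\in V\}$ has an MO distribution. It is \emph{exchangeable} if $\lambda_V$ depends only on $|V|$. It is \emph{transitive} if $\lambda_{gV}=\lambda_V$ for all $g$ in some transitive group of permutations of $[n]$.
\end{definition}

Our subordinators are not identically zero, and they may be killed. Thus $S$ has a drift $d\ge0$ and a L\'evy measure $\nu$ on $(0,\infty]$ with $\int(x\wedge1)\,\nu(dx)<\infty$. For $z>0$ we have $\EE e^{-zS_t}=e^{-t\Psi(z)}$, where $\Psi(z)=dz+\int(1-e^{-zx})\,\nu(dx)$.

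\begin{definition}[Driving subordinator]\label{def:driven}
Let $(\pi_x)_{x\in(0,\infty]}$ be a measurable family of laws of a random set $V\subseteq[n]$ such that $\pi_x(i\in V)=1-e^{-x}$ for all $i$. At each jump of $S$, of size $x$, a shock hits an independently sampled set with law $\pi_x$. In addition, each component is hit on its own at rate $d$, independently of everything else. If $T_i$ is the first time at which $i$ is hit, we say that $T$ is \emph{driven by} $S$.
\end{definition}

By the marking theorem for Poisson processes, $T$ is MO with rates $\lambda_V=d\,\I{|V|=1}+\int\pi_x(\{V\})\,\nu(dx)$. One can think of $S$ as recording the severity of the shocks, and of $\pi$ as deciding where they land.

Recall that variables $\xi_1,\dots,\xi_n$ are \emph{negatively associated} if any two bounded nondecreasing functions of disjoint subfamilies have nonpositive covariance. Independent variables have this property, and so do the indicators of a uniform subset of given size. The property is preserved by joining independent families, and by applying functions to disjoint subfamilies, provided these are all nondecreasing or all nonincreasing; see \cite{JP}.

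\subsection{Parameters of an upper order statistic}\label{sec:param}

Let $T_{1:n}\le\dots\le T_{n:n}$ be the order statistics of $T$. We write $T_{[k]}=T_{n-k+1:n}$ for the $k$-th largest one. If $N_t=\#\{i:T_i>t\}$, then $\{T_{[k]}>t\}=\{N_t\ge k\}$.

For $T$ driven by $S$ we have $\EE(N_t\mid S)=ne^{-S_t}$, so one expects $T_{[k]}$ to be near the time at which $S$ passes $\log(n/k)$. Accordingly, for $1\le k<n$ we put
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\log\frac nk,\qquad \mu=d+\int(x\wedge\ell)\,\nu(dx),\qquad a=\frac\ell\mu,\\
\kappa=\frac1{\ell\mu}\int(x\wedge\ell)^2\,\nu(dx),\qquad \eps=\kappa+\ell^{-2}.
\end{gathered}
\end{equation}
Let $\tilde S$ be obtained from $S$ by replacing each jump $x$ by $x\wedge\ell$, and let $\tilde\nu$ be its L\'evy measure. Then $\EE\tilde S_a=\ell$ and $\Var(\tilde S_a)=\kappa\ell^2$.

We also need the mean speed of $\tilde S$ without its largest jumps. Put $M=\eps^{-1/2}$ and split $\tilde\nu=\nu_0+\nu_1$ as follows. If $\tilde\nu$ has mass at most $M/a$, let $\nu_1=\tilde\nu$. Otherwise let $\nu_1$ be the uppermost part of $\tilde\nu$ of mass $M/a$, dividing an atom if necessary. In the second case there is $h>0$ such that $\nu_0$ is carried by $(0,h]$ and $\nu_1$ by $[h,\ell]$. Set $\mu_*=d+\int x\,\nu_0(dx)$. By the Cauchy-Schwarz inequality,
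\begin{equation}\label{eq:mustar}
0\le\mu-\mu_*\le\sqrt{(M/a)\,\kappa\ell\mu}=\mu\sqrt{M\kappa}\le\mu\,\eps^{1/4}.
\end{equation}

Finally let $W_k=\log(k/\Gamma_k)$, where $\Gamma_k$ is a sum of $k$ independent unit exponentials, independent of $S$. Thus $W_1$ is standard Gumbel. The variance of $W_k$ is at most $\pi^2/6$ and its mean lies between $0$ and Euler's constant, so $\EE W_k^2\le2$. By Malmst\'en's formula for $\log\Gamma$, the variable $W_k$ is infinitely divisible, with no Gaussian part and with L\'evy measure
\[
\rho_k(dx)=\frac{e^{-kx}}{x(1-e^{-x})}\,dx,\qquad x>0 .
\]

\section{Main results}\label{sec:main}

Our first two theorems use a single hypothesis.

\begin{description}
\item[Hypothesis (N)] The vector $T$ is driven by $S$, and under each $\pi_x$ the indicators $\I{i\in V}$, $i\in[n]$, are negatively associated.
\end{description}

The LFMO distribution with subordinator $S$ is the case of independent indicators. Every exchangeable MO distribution satisfies (N) with
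\[
d=0,\qquad \nu=\sum_V\lambda_V\,\delta_{-\log(1-|V|/n)},
\]
and with $\pi_x$ uniform on the sets of size $n(1-e^{-x})$. There are also nonexchangeable examples. For instance, the components may form groups of equal size, with each shock picking the same number of components uniformly and independently in every group.

\begin{theorem}\label{thm:unif}
There is an absolute constant $C$ with the following property. Let $T$ satisfy Hypothesis (N), let $1\le k<n$, and suppose that $\eps<1$. Then the infinitely divisible variable
\[
A=a+\frac{\ell+W_k-\tilde S_a}{\mu_*}
\]
satisfies
\begin{equation}\label{eq:unif}
\sup_{t\in\R}\big|\PP(T_{[k]}>t)-\PP(A>t)\big|\le C\eps^{1/4}.
\end{equation}
The exponent $1/4$ in \eqref{eq:unif} cannot be increased, even for LFMO maxima.
\end{theorem}

In the next statement the whole model may change with $n$, and the quantities of Section~\ref{sec:param} carry a subscript $n$.

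\begin{theorem}\label{thm:class}
For each $n$ consider a vector in $\R^n$ satisfying Hypothesis (N). Let $1\le k_n=o(n)$, and let $Y_n$ be the $k_n$-th largest component of the vector.
\begin{enumerate}
\item The sequence $Y_n$ concentrates if and only if $\kappa_n\to0$. In that case $Y_n/a_n\to1$ in probability.

\item Suppose that $\kappa_n\to0$. Given $b_n>0$, put $s_n=\mu_nb_n$. Let $\Pi_n$ be the image of $a_n\tilde\nu_n$ under $x\mapsto-x/s_n$ plus the image of $\rho_{k_n}$ under $x\mapsto x/s_n$. Then $(Y_n-c_n)/b_n$ converges in distribution for some constants $c_n$ if and only if the measures
\[
\Theta_n(dy)=\frac{y^2}{1+y^2}\,\Pi_n(dy)
\]
converge weakly to a finite measure $\Theta$ on $\R$. The limit is then infinitely divisible with Khintchine measure $\Theta$.

\item If $k_n=k$ is constant, the limits that arise in part 2 are exactly the laws of
\[
Z+c\,W_k ,
\]
where $c\ge0$ and $Z$ is independent of $W_k$ and infinitely divisible with no positive jumps. If $k_n\to\infty$, they are exactly the laws of such variables $Z$. In both cases each limit is attained by LFMO vectors.

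\item Suppose that $\kappa_n\not\to0$. Then every nondegenerate limit of $(Y_n-c_n)/b_n$ is an increasing affine image of a variable $Y>0$ such that
\begin{equation}\label{eq:sandwich}
\PP(X_t<1)\le\PP(Y>t)\le\PP(X_t\le1)
\end{equation}
for all but countably many $t>0$, where $X$ is a subordinator with nonzero L\'evy measure. Moreover $Y$ has the law of $\tau_X=\inf\{t:X_t\ge1\}$, except possibly when $X$ is a driftless compound Poisson process and $1$ is a finite sum of atoms of its L\'evy measure. Conversely, for every subordinator $X$ there are LFMO vectors with $Y_n\Rightarrow\tau_X$.
\end{enumerate}
\end{theorem}

Our last theorem drops Hypothesis (N). Let $\beta(T)=\max\{|V|/n:\lambda_V>0\}$ be the largest fraction of the system that one shock can hit.

\begin{theorem}\label{thm:trans}
\begin{enumerate}
\item For each $\gamma\in(0,1/2)$ there are $C_\gamma,\beta_\gamma>0$ with the following property. If $T$ is a transitive MO vector and $k\beta(T)\le\beta_\gamma$, then the quantiles $q_\gamma$ and $q_{1-\gamma}$ of $T_{[k]}$ satisfy
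\begin{equation}\label{eq:window}
\log\frac{q_{1-\gamma}}{q_\gamma}\le\frac{C_\gamma}{\log\big(1/(k\beta(T))\big)} .
\end{equation}

\item Fix $k$. For each $n$ let $Y_n$ be the $k$-th largest component of a transitive MO vector in $\R^n$ with rates $\lambda_V^{(n)}$, and let $t_n$ be the median of $Y_n$. Then $Y_n$ concentrates if
\[
t_n\sum_{|V|>\beta n}\lambda^{(n)}_V\to0\qquad\text{for every }\beta>0,
\]
and $Y_n$ does not concentrate if
\[
\limsup_n\ t_n\sum_{|V|\ge n-n^{1-c}}\lambda^{(n)}_V>0\qquad\text{for some }c\in(0,1).
\]

\item For every probability law $Q$ on $\R$ there are transitive MO vectors $T^{(j)}$ and constants $u_j$ such that $\beta(T^{(j)})\to0$ and $\max_iT^{(j)}_i-u_j\Rightarrow Q$.
\end{enumerate}
\end{theorem}

The proofs are given in Section~\ref{sec:proof}. The main point in Theorem~\ref{thm:unif} is that, for $t$ near $a$, the variable $\tilde S_t$ can be replaced by $\tilde S_a+\mu_*(t-a)$ at a small cost, whatever the L\'evy measure is. The Kolmogorov distance does not change under affine maps, so this one estimate handles all centerings and scalings at once.

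\paragraph{Remarks on Theorems~\ref{thm:unif}--\ref{thm:trans}}
\begin{enumerate}
\item Theorem~\ref{thm:unif} assumes no moments, no regular variation and no nonlattice condition. It also applies when no limit law exists. An interval that contains $A$ with probability $p$ contains $T_{[k]}$ with probability at least $p-2C\eps^{1/4}$.

\item The stable limits of \cite{BL} and the Gumbel limit for independent components are the cases $c=0$ and $Z=0$ of one family. When $\kappa_n\to0$, dependence can add any negative jumps and any Gaussian part to the limit, but it cannot add positive jumps.

\item For $k=1$ the order of \eqref{eq:window} is optimal. Independent unit exponentials have $\beta(T)=1/n$, and the quantiles of their maximum are $\log n$ plus the corresponding Gumbel quantiles plus $o(1)$.
\end{enumerate}

\paragraph{Extensions}
We leave three questions open. We do not describe all the limits in the exceptional case of Theorem~\ref{thm:class}, part 4. We do not know whether another infinitely divisible approximation has a better exponent than $A$. Lastly, \eqref{eq:window} says nothing when $k\beta(T)$ is large, and it would be interesting to remove the factor $k$.

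\section{Examples}\label{sec:ex}

\paragraph{A fixed subordinator}
Let $S$ be the same for all $n$, with $\nu((x,\infty])\sim c_0x^{-\alpha}$ for some $c_0>0$ and $\alpha\in(0,2)$. Integrating the tail gives
\[
\kappa_n\to\frac{2(1-\alpha)}{2-\alpha}\quad\text{if }\alpha<1,\qquad\qquad\kappa_n\to0\quad\text{if }\alpha\ge1 .
\]
This is the sense in which $\kappa$ generalizes the index of stability.

For $\alpha\ge1$, part 2 of Theorem~\ref{thm:class} with $s_n=a_n^{1/\alpha}$ gives the stable limit with L\'evy measure $c_0\alpha|y|^{-\alpha-1}dy$ on $(-\infty,0)$. If instead $0<\Var(S_1)<\infty$, the choice $s_n=\sqrt{a_n}$ gives a normal limit. For $\alpha<1$ we have $a_n\sim(1-\alpha)\ell_n^\alpha/c_0$, and the proof of part 4 gives $Y_n/a_n\Rightarrow\tau_X$ with $X$ an $\alpha$-stable subordinator. So the limit types of \cite{BL} hold for every $k_n=o(n)$ and for every model satisfying (N).

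This calculation also corrects two points in part 2 of Theorem 1 in the arXiv version of \cite{BL}. The scale for $\alpha<1$ is $(\log n)^\alpha$, as in the proof given there, and not the displayed $(\log n)^{1/\alpha}$. Also, $\alpha=1$ belongs to the concentrated regime.

\paragraph{A limit that is neither stable nor Gumbel}
Let the components fail individually at rate $1$. Add shocks at rate $\theta/\log n$, each hitting the components independently with probability $1/2$. For $k=1$ we have $\eps\to0$, and $\mu_*=1$ for large $n$. Theorem~\ref{thm:unif} gives
\[
T_{n:n}-\log n\Rightarrow W_1-P\log2 ,
\]
where $P$ is an independent Poisson variable of mean $\theta$.

\paragraph{Shocks that hit half of the system}
Between the two conditions in part 2 of Theorem~\ref{thm:trans}, the sizes of the shocks no longer decide concentration. If each shock is a uniform set of size $n/2$, then $\kappa_n=\log2/\log n$ for $k=1$, and the maximum concentrates. Now take $n=2^q$, identify the components with $\{0,1\}^q$, and let the $2q$ half-cubes $\{x_j=0\}$ and $\{x_j=1\}$ be shocks of rate $1$. This model is transitive, and $\PP(T_{n:n}>t)=(1-(1-e^{-t})^2)^q$. Hence $\PP(\sqrt q\,T_{n:n}>t)\to e^{-t^2}$, and there is no concentration.

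\section{Proof of the main results}\label{sec:proof}

Section~\ref{sec:elements} gives the plan and the lemmas. The three theorems are then proved in order.

\subsection{Elements of the proof}\label{sec:elements}

The first step is to pass from the components to the subordinator. The following lemma is the only place where Hypothesis (N) is used. Its proof is in the appendix.

\begin{lemma}\label{lem:poisson}
Under Hypothesis (N), for all $t\ge0$ and $1\le k<n$,
\begin{equation}\label{eq:poisson}
\big|\PP(T_{[k]}>t)-\PP(S_t<\ell+W_k)\big|\le(1+t\Psi(1))\,e^{-t\Psi(1)} .
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:crude}
\PP(T_{[k]}>t\mid S)\le e^{\ell-S_t},\qquad\PP(T_{[k]}\le t\mid S)\le4e^{S_t-\ell}.
\end{equation}
\end{lemma}

The second step is to freeze the random part of $\tilde S$ at time $a$. We treat the large jumps with the Hellinger distance. For the small jumps we use the next lemma, also proved in the appendix.

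\begin{lemma}\label{lem:smooth}
Let $h,a,M>0$. Let $L$ be a mean zero L\'evy process with no Gaussian part and with jumps in $(0,h]$. Let $B$ be an independent sum of a Poisson number, of mean $M$, of iid variables with values in $[h,\infty)$. Then for $|\eta|\le1/2$,
\[
\sup_x\big|\PP(L_{a(1+\eta)}+B<x)-\PP(L_a+B<x)\big|\le C\big(|\eta|+M^{-1/2}\big).
\]
\end{lemma}

These two steps give Theorem~\ref{thm:unif}. To deduce limit laws we use a classical criterion.

\begin{lemma}[{\cite[\S19]{GK}}]\label{lem:gk}
Infinitely divisible laws with parameters $(\gamma_n,\Theta_n)$ converge weakly to a probability law if and only if $\gamma_n\to\gamma\in\R$ and $\Theta_n$ converges weakly to a finite measure $\Theta$. The limit is infinitely divisible with parameters $(\gamma,\Theta)$.
\end{lemma}

For Theorem~\ref{thm:trans} we use the fact that a wide threshold forces a few shocks to have a noticeable effect, and we then show that symmetry rules this out. Write $\EE_p$ for expectation over independent Bernoulli$(p)$ coordinates, and $f_{J\to1}$ for the function $f$ with the coordinates in $J$ set to $1$. In the statement below, the total influence is written as a derivative by the Margulis-Russo formula.

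\begin{lemma}[{\cite[Theorem 1.4]{KLLM}}]\label{lem:kllm}
For each $\gamma\in(0,1/2)$ there is $D=D_\gamma>0$ with the following property. Let $f:\{0,1\}^N\to\{0,1\}$ be nondecreasing, let $p\in(0,1/2]$ and let $K\ge1$. Suppose that $\gamma\le\EE_pf\le1-\gamma$ and $p\frac{d}{dp}\EE_pf\le K$. Then some set $J$ of at most $DK$ coordinates satisfies $\EE_pf_{J\to1}\ge\EE_pf+e^{-DK}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:unif}}

\begin{proof}[Proof of the bound \eqref{eq:unif}]
By enlarging $C$ we may assume that $\eps\le1/8$. Then $\ell>1$ and $\eps^{3/8}<1/2$. Write
\[
\tilde S_t=\mu_*t+L_t+B_t ,
\]
where $L$ is the compensated process of the jumps governed by $\nu_0$, and $B$ is the independent compound Poisson process with L\'evy measure $\nu_1$. Define
\begin{align*}
F(t)&=\PP(\mu_*t+L_t+B_t<\ell+W_k)=\PP(\tilde S_t<\ell+W_k),\\
H(t)&=\PP(\mu_*t+L_t+B_a<\ell+W_k),\\
G(t)&=\PP(\mu_*t+L_a+B_a<\ell+W_k)=\PP(A>t).
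\end{align*}
Until the last step, let $t=a(1+\eta)$ with $|\eta|\le\eps^{3/8}$.

\emph{Step 1: reduction to $F$.} Put $\theta=a\big(d+\int(x\wedge1)\,\nu(dx)\big)$, so that $a\Psi(1)\ge\theta/2$. Since $a\nu((1,\infty])\le\theta$, the Cauchy-Schwarz inequality gives
\[
\ell=a\mu\le\theta+a\int_{x>1}(x\wedge\ell)\,\nu(dx)\le\theta+\ell\sqrt{\theta\kappa}.
\]
Hence $\theta\ge\ell/2$ or $\theta\kappa\ge1/4$. In both cases $\theta\ge\eps^{-1/2}/4$, so $t\Psi(1)\ge\eps^{-1/2}/16$. Also $\PP(S_t\ne\tilde S_t)\le2a\nu((\ell,\infty])\le2\kappa$. Using \eqref{eq:poisson} and $(1+y)e^{-y}\le2/y$, we obtain
\begin{equation}\label{eq:step1}
|\PP(T_{[k]}>t)-F(t)|\le34\,\eps^{1/2}.
\end{equation}

\emph{Step 2: the tails of $F$.} We have $\tilde S_t-\ell-W_k=\eta\ell+(\tilde S_t-\EE\tilde S_t-W_k)$. The term in brackets has second moment at most $(1+\eta)\kappa\ell^2+2\le2\eps\ell^2$. By Chebyshev's inequality,
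\begin{equation}\label{eq:step2}
F(t)\le\frac{2\eps}{\eta^2}\quad\text{if }\eta>0,\qquad\qquad1-F(t)\le\frac{2\eps}{\eta^2}\quad\text{if }\eta<0 .
\end{equation}

\emph{Step 3: the large jumps.} Let $M'=a\nu_1((0,\ell])\le M$. Let $(p_j)$ and $(p_j')$ be the Poisson laws with means $M'(1+\eta)$ and $M'$. Conditioning on the number of jumps of $B$ gives $F(t)=\sum_jp_j\phi_j$ and $H(t)=\sum_jp'_j\phi_j$, with the same numbers $\phi_j\in[0,1]$. Moreover
\[
\sum_j\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2=2-2\exp\Big(-\tfrac12M'\big(\sqrt{1+\eta}-1\big)^2\Big)\le M\eta^2 .
\]
The triangle inequality for the Euclidean norm with weights $\phi_j$ now gives $|\sqrt{F(t)}-\sqrt{H(t)}|\le\sqrt M|\eta|$. With weights $1-\phi_j$ it gives the same bound for $1-F(t)$ and $1-H(t)$. Therefore, by \eqref{eq:step2},
\begin{align*}
|F(t)-H(t)|&\le2\sqrt M\,|\eta|\sqrt{F(t)\wedge(1-F(t))}+M\eta^2\\
&\le2\sqrt{2M\eps}+M\eps^{3/4}\le4\eps^{1/4}.
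\end{align*}

\emph{Step 4: the small jumps.} If $\nu_0=0$, then $H(t)=G(t)$. Otherwise $M'=M$, and Lemma~\ref{lem:smooth} applies to $L$ and $B_a$. Conditioning on $W_k$, we get $|H(t)-G(t)|\le C(\eps^{3/8}+\eps^{1/4})$.

\emph{Step 5: all other $t$.} Steps 1, 3 and 4 prove the required bound on the interval $[t_-,t_+]$, where $t_\pm=a(1\pm\eps^{3/8})$. By \eqref{eq:step2}, both $F(t_+)$ and $1-F(t_-)$ are at most $2\eps^{1/4}$. So the functions $\PP(T_{[k]}>t)$ and $G(t)$ are within $C\eps^{1/4}$ of $0$ at $t_+$, and within $C\eps^{1/4}$ of $1$ at $t_-$. Both functions are nonincreasing, so the bound extends to all real $t$.
\end{proof}

\begin{proof}[Proof that the exponent is sharp]
Let $k=1$ and let $q$ be a large integer. Put $h=\ell/(2q^3)$ and consider the LFMO vector with
\[
S_t=(\ell-q^2h)\,t+hP_t ,
\]
where $P$ is a Poisson process of rate $q^2$. Then $\mu=\ell$, $a=1$ and $\kappa=q^{-4}/4$. Take $n$ so large that $h\ge1$ and $\eps\le q^{-4}$. Then $M\ge q^2$, so $\nu_1=\nu$ and $\mu_*=\ell-q^2h$.

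At $t=1+q^{-2}$ we have $\ell-\mu_*t=h(q-1)^2$. Hence
\begin{align*}
G(t)-F(t)&=\PP\big(P_1<(q-1)^2+W_1/h\le P_t\big)\\
&\ge\PP(0<W_1<1)\,(1-e^{-1})\,\PP\big(P_1=(q-1)^2\big).
\end{align*}
By Stirling's formula the last probability is asymptotic to $e^{-2}/(q\sqrt{2\pi})$, and $1/q\ge\eps^{1/4}$. Together with \eqref{eq:step1}, this shows that for all large $q$ the left side of \eqref{eq:unif} is at least an absolute positive constant times $\eps^{1/4}$. Since $\eps\to0$ as $q\to\infty$, no larger exponent is possible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

Note that $\ell_n\to\infty$, because $k_n=o(n)$.

\begin{proof}[Proof of parts 1 and 4]
Let $\omega_n$ be the sum of $(d_n/\mu_n)\delta_0$ and the image of the measure $\mu_n^{-1}(x\wedge\ell_n)\,\nu_n(dx)$ under $x\mapsto x/\ell_n$. This is a probability measure on the compact space $[0,\infty]$, and $\kappa_n=\int(y\wedge1)\,\omega_n(dy)$. The subordinator $X^{(n)}_t=S^{(n)}_{a_nt}/\ell_n$ has Laplace exponent
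\begin{equation}\label{eq:laplace}
z\mapsto\int_{[0,\infty]}\frac{1-e^{-zy}}{y\wedge1}\,\omega_n(dy),\qquad z>0,
\end{equation}
where the integrand is extended continuously to $0$ and $\infty$.

Suppose that $\omega_n\to\omega$ weakly along a subsequence. Let $X$ be the subordinator whose exponent is \eqref{eq:laplace} with $\omega$ in place of $\omega_n$. Then $X^{(n)}_t\Rightarrow X_t$ in $[0,\infty]$ for each $t$. By \eqref{eq:crude}, for each $\zeta>0$,
\[
\PP(X^{(n)}_t<1-\zeta)-4e^{-\zeta\ell_n}\le\PP(Y_n>a_nt)\le\PP(X^{(n)}_t\le1+\zeta)+e^{-\zeta\ell_n}.
\]
Let $n\to\infty$ and then $\zeta\to0$. By the portmanteau theorem, all limit points of $\PP(Y_n>a_nt)$ lie between $\PP(X_t<1)$ and $\PP(X_t\le1)$. Since $X$ is not zero, $X_t\to\infty$ as $t\to\infty$. So $Y_n/a_n$ is tight along the subsequence, and each of its limit points $Y$ satisfies \eqref{eq:sandwich} at the continuity points of its distribution function. Letting $t\to0$ shows that $Y>0$ almost surely.

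If $\kappa_n\to0$, then $\omega_n\to\delta_0$ and $X_t=t$. Hence $Y_n/a_n\to1$ in probability.

If $\kappa_n\not\to0$, choose a subsequence along which $\omega_n\to\omega\ne\delta_0$ and $Y_n/a_n\Rightarrow Y$. The L\'evy measure of $X$ is then nonzero, so $\PP(X_t>1)>0$ for all $t>0$. Thus the positive variable $Y$ takes arbitrarily small values, and it is not constant. If $Y_n/c_n\to1$ in probability, the constants $c_n/a_n$ would converge in distribution to $Y$, which is impossible. This proves part 1. The convergence of types theorem, applied along the same subsequence, gives the first assertion of part 4.

Next we show that, outside the exceptional case, $\PP(X_t=1)=0$ for all but countably many $t$. If the L\'evy measure of $X$ is infinite, then $X_t$ has no finite atoms for $t>0$; see \cite[Theorem 27.4]{Sato}. If it is finite, let $\Lambda$ be the countable set of finite sums of its atoms, including $0$, and let $d'$ be the drift of $X$. Then $\PP(X_t=1)>0$ requires $1-d't\in\Lambda$. If $d'>0$ this holds for only countably many $t$. If $d'=0$ it holds only in the exceptional case. Since $\PP(\tau_X>t)=\PP(X_t<1)$, the second assertion follows from \eqref{eq:sandwich}.

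For the converse, take the LFMO vector with subordinator $S^{(n)}=(\ell_n+\sqrt{\ell_n})X$. Then $\ell_n-S^{(n)}_t$ tends to $+\infty$ on $\{X_t<1\}$ and to $-\infty$ on $\{X_t\ge1\}$. By \eqref{eq:crude} and bounded convergence, $\PP(Y_n>t)\to\PP(X_t<1)$ for all $t\ge0$.
\end{proof}

\begin{proof}[Proof of part 2]
Here $\eps_n\to0$. By Theorem~\ref{thm:unif}, $(Y_n-c_n)/b_n$ converges in distribution if and only if $(A_n-c_n)/b_n$ does, and the limits agree. Put
\begin{equation}\label{eq:xi}
\xi_n=\frac{W_{k_n}}{s_n}+\frac{\ell_n-\tilde S^{(n)}_{a_n}}{s_n}.
\end{equation}
This variable is infinitely divisible with Khintchine measure $\Theta_n$, and
\[
\frac{A_n-c_n}{b_n}=\frac{\mu_n}{\mu_{*,n}}\Big(\xi_n-\frac{\mu_{*,n}(c_n-a_n)}{s_n}\Big).
\]
By \eqref{eq:mustar}, $\mu_n/\mu_{*,n}\to1$. So a law is a limit of $(Y_n-c_n)/b_n$ for some $c_n$ exactly when it is a limit of $\xi_n$ after deterministic shifts. Lemma~\ref{lem:gk} finishes the proof.
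\end{proof}

\begin{proof}[Proof of part 3]
Suppose that $\xi_n$ converges after shifts. The two summands in \eqref{eq:xi} are independent, so each of them is tight after subtracting its median. Along a subsequence both converge after these shifts. The Khintchine measure of the second summand is carried by $(-\infty,0]$. By Lemma~\ref{lem:gk}, its limit is infinitely divisible with no positive jumps.

If $k_n=k$, tightness of the first summand forces $1/s_n$ to be bounded, and its limit is a shift of $cW_k$ with $c\ge0$. If $k_n\to\infty$, then $\sqrt{k_n}\,W_{k_n}$ converges to a standard normal variable. The limit of the first summand is then normal or constant, and it can be absorbed into $Z$. Thus every limit has the stated form.

Conversely, let $Z$ be infinitely divisible with no positive jumps. Its Khintchine measure is a weak limit of finitely supported measures on $(-\infty,0)$. By Lemma~\ref{lem:gk} there are finitely supported finite measures $\sigma_j$ on $(0,\infty)$ with the following property: if $J_j$ is compound Poisson with L\'evy measure $\sigma_j$, then $-J_j\Rightarrow Z$ after shifts. Choose $j_n\to\infty$ so slowly that, for large $n$, the measure $\sigma_{j_n}$ is carried by $(0,\ell_n^{1/4}]$ and $\int y\,\sigma_{j_n}(dy)\le\ell_n^{1/4}$.

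Put $s_n=1/c$ if $k_n=k$ and $c>0$, and put $s_n=\ell_n^{1/4}$ in the other cases. Let $\nu_n$ be the image of $\sigma_{j_n}$ under $y\mapsto s_ny$. For large $n$ it is carried by $(0,\sqrt{\ell_n}]$, and $d_n=\ell_n-\int x\,\nu_n(dx)$ is positive. The LFMO vector with drift $d_n$ and L\'evy measure $\nu_n$ has $\mu_n=\ell_n$, $a_n=1$ and $\kappa_n\le\ell_n^{-1/2}$. Up to a shift, $\xi_n$ is the independent sum $W_{k_n}/s_n-J_{j_n}$. After shifts this converges to $Z+cW_k$ in the first case and to $Z$ in the others. The proof of part 2, with $b_n=s_n/\ell_n$, transfers the convergence to $Y_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trans}}

\begin{proof}[Proof of part 1]
Write $\beta=\beta(T)$ and $\Phi(t)=\PP(T_{[k]}\le t)$. By inclusion-exclusion, $\Phi(t)$ is a linear combination of the terms $\exp(-t\sum_{V\cap E\ne\emptyset}\lambda_V)$, $E\subseteq[n]$, with coefficients that do not depend on the rates. So $\Phi$ is analytic and strictly increasing on $(0,\infty)$, and both $\Phi(t)$ and $\Phi'(t)$ are continuous in the rates.

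Let $D$ be the constant of Lemma~\ref{lem:kllm}, and assume that $k\beta\le e^{-3D}$. We claim that
\begin{equation}\label{eq:diff}
t\,\Phi'(t)\ge\frac1{4D}\log\frac1{k\beta}\qquad\text{whenever }\gamma<\Phi(t)<1-\gamma .
\end{equation}
Dividing by $t$ and integrating from $q_\gamma$ to $q_{1-\gamma}$ then gives \eqref{eq:window} with $C_\gamma=4D$.

Fix such a $t$. By continuity we may assume that the rates are rational, since the positive rates can be perturbed orbit by orbit. Choose an integer $r$ such that all the numbers $r\lambda_V$ are integers and $p=1-e^{-t/r}\le1/2$. Replace the clock of each $V$ by $r\lambda_V$ independent clocks of rate $1/r$, and record which of these have rung by time $t$. Let $U$ be the set of surviving components, and let $f=\I{|U|<k}$. Then $f$ is a nondecreasing function of the record, $\Phi(t)=\EE_pf$, and
\[
t\,\Phi'(t)=\frac tr(1-p)\frac d{dp}\EE_pf\ge\frac p2\,\frac d{dp}\EE_pf .
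\]

Apply Lemma~\ref{lem:kllm} with $K=\max(1,2t\Phi'(t))$. Let $E$ be the union of the shocks attached to the clocks in $J$. Then $|E|\le DK\beta n$, and
\[
\PP\big(|U|\ge k,\ |U\setminus E|<k\big)=\EE_pf_{J\to1}-\EE_pf\ge e^{-DK}.
\]
On this event, $|U\cap E|/|U|\ge1-(k-1)/|U|\ge1/k$. On the other hand, with the convention $0/0=0$, transitivity shows that $\EE(\I{i\in U}/|U|)$ is the same for all $i$. These $n$ numbers sum to at most $1$, so $\EE(|U\cap E|/|U|)\le|E|/n$. Markov's inequality now yields
\[
e^{-DK}\le k|E|/n\le DK\,k\beta\le e^{DK}k\beta .
\]
Hence $2DK\ge\log(1/(k\beta))\ge3D$. In particular $K>1$, so $K=2t\Phi'(t)$, and \eqref{eq:diff} follows.
\end{proof}

\begin{proof}[Proof of part 2]
Under the first condition, choose $\beta_n\to0$ with $t_n\sum_{|V|>\beta_nn}\lambda_V^{(n)}\to0$. Delete all shocks of size greater than $\beta_nn$, and let $Y_n'$ be the resulting order statistic. The probability that a deleted shock occurs before time $2t_n$ tends to zero. Therefore
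\[
\sup_{t\le2t_n}|\PP(Y_n\le t)-\PP(Y'_n\le t)|\to0 ,
\]
and $\PP(Y_n'\le t_n)\to1/2$. For large $n$ some shocks must remain, so the reduced model is again a transitive MO vector. For each $\gamma\in(0,1/2)$, the point $t_n$ eventually lies between the quantiles $q_\gamma$ and $q_{1-\gamma}$ of $Y_n'$. By part 1 the ratio of these quantiles tends to $1$. So $Y_n'/t_n\to1$ in probability, and the same holds for $Y_n/t_n$.

Under the second condition, let $r=\lfloor1/c\rfloor+1$ and consider the shocks of size at least $n-n^{1-c}$, letting each clock ring repeatedly as a Poisson process. Along a subsequence, at least $r$ of these shocks arrive before time $t_n/2$ with probability bounded away from zero. The sets hit by the first $r$ of them are iid and independent of the arrival times. By transitivity, each set misses a given component with probability at most $n^{-c}$. So the $r$ sets cover $[n]$ with probability at least $1-n^{1-rc}\to1$. Hence $\limsup_n\PP(Y_n\le t_n/2)>0$. A sequence that concentrates must do so around its median, so $Y_n$ does not concentrate.
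\end{proof}

\begin{proof}[Proof of part 3]
For $\beta\in(0,1]$ let $\mathcal C_\beta$ be the set of laws $Q$ with the following property: there are transitive MO vectors $T^u$, $u\in\mathbb N$, of any dimensions, such that $\beta(T^u)\le\beta$ and $\max_iT_i^u-u\Rightarrow Q$ as $u\to\infty$. By a diagonal argument, each $\mathcal C_\beta$ is weakly closed. It suffices to show that each $\mathcal C_\beta$ contains all laws. We use two operations.

(a) If $T$ and $T'$ are independent transitive MO vectors, then so is $(T_i\wedge T'_j)_{i,j}$. Its shocks are the sets $V\times[n']$ and $[n]\times V'$, and its maximum is $\max_iT_i\wedge\max_jT_j'$. So $\mathcal C_\beta$ is closed under minima of independent variables.

(b) Placing $r$ independent copies of a transitive MO vector side by side gives a transitive MO vector in which each shock hits a fraction at most $1/r$ of the components. So the maximum of $r$ iid variables with law in $\mathcal C_1$ has its law in $\mathcal C_{1/r}$.

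Now let $y\in\R$ and $h,\theta>0$, and let $P$ be Poisson with mean $\theta$. We claim that the law of $y-hP$ is in $\mathcal C_1$. For large $u$ put $X_t=(t+hP^u_t)/(u+y)$, where $P^u$ is a Poisson process of rate $\theta/u$. For each $z\in\R$, as $u\to\infty$,
\[
\PP(\tau_X-u>z)=\PP(z+hP^u_{u+z}<y)\to\PP(y-hP>z).
\]
By part 4 of Theorem~\ref{thm:class}, each $\tau_X$ is a limit in distribution of LFMO maxima. LFMO vectors are transitive, so the claim follows.

Next fix $w\in(0,1)$ and define $\theta=\theta_r$ by $(1-e^{-\theta})^r=w$. As $r\to\infty$ we have $re^{-\theta}\to\log(1/w)$ and $r\theta e^{-\theta}\to\infty$. So the minimum of $r$ independent copies of $P$ equals $0$ with probability $1-w$, and it exceeds $1$ with probability tending to zero. By (b) and closedness, the law $w\delta_{y-h}+(1-w)\delta_y$ is in every $\mathcal C_\beta$.

Finally, consider a law with positive masses $p_1,\dots,p_m$ at points $y_1<\dots<y_m$, where $m\ge2$. It is the law of the minimum of $m-1$ independent variables, the $j$-th of which equals $y_j$ with probability $p_j/(p_j+\dots+p_m)$ and equals $y_m$ otherwise. By (a) this law is in $\mathcal C_\beta$. Such laws are weakly dense, which completes the proof.
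\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
We condition on $S$. If $S_t=\infty$, then $N_t=0$. In that case \eqref{eq:crude} is trivial, and both events in \eqref{eq:poisson} have conditional probability zero.

Suppose that $S_t<\infty$. Let $x_1,x_2,\dots$ be the jumps of $S$ in $[0,t]$, let $V_1,V_2,\dots$ be the sets they hit, and put $p=e^{-S_t}$. Then
\[
\I{T_i>t}=\chi_i\prod_j\I{i\notin V_j},
\]
where the $\chi_i$ are independent Bernoulli variables of mean $e^{-dt}$. These indicators have mean $p$. They are negatively associated, by the closure properties recalled in Section~\ref{sec:prelim} and a passage to the limit in the number of factors.

In particular $N_t$ has conditional mean $np=ke^{\ell-S_t}$ and conditional variance at most $np$. Markov's inequality gives the first bound in \eqref{eq:crude}. The second bound is trivial if $np<2k$. If $np\ge2k$, Chebyshev's inequality gives
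\[
\PP(N_t<k\mid S)\le\frac{np}{(np-k)^2}\le\frac4{np}\le4e^{S_t-\ell}.
\]

For \eqref{eq:poisson} we use the following Stein-Chen bound \cite[Theorem 2.I and Corollary 2.C.2]{BHJ}. If $N$ is a sum of negatively associated indicators and $\EE N>0$, then the total variation distance between the law of $N$ and the Poisson law with the same mean is at most $1-\Var(N)/\EE N$.

For $i\ne i'$ put $r_j(i,i')=e^{2x_j}\pi_{x_j}(i\notin V,\,i'\notin V)$. By negative association, $r_j(i,i')\in[0,1]$. Since
\[
0\le\Var(|V_j|\mid S)=ne^{-x_j}(1-e^{-x_j})-e^{-2x_j}\sum_{i\ne i'}\big(1-r_j(i,i')\big),
\]
we have $\sum_{i\ne i'}(1-r_j(i,i'))\le n(e^{x_j}-1)$. Using $1-\prod_jr_j\le\sum_j(1-r_j)$, we get
\[
1-\frac{\Var(N_t\mid S)}{np}=p+\frac pn\sum_{i\ne i'}\Big(1-\prod_jr_j(i,i')\Big)\le e^{-S_t}+\sum_j(1-e^{-x_j})\,e^{-(S_t-x_j)} .
\]
By the Mecke formula for the Poisson process of jumps, the expectation of the right side over the event $\{S_t<\infty\}$ equals
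\[
e^{-t\Psi(1)}\Big(1+t\int_{(0,\infty)}(1-e^{-x})\,\nu(dx)\Big)\le(1+t\Psi(1))\,e^{-t\Psi(1)} .
\]
It remains to note that a Poisson variable of mean $ne^{-s}$ is at least $k$ with probability $\PP(\Gamma_k<ne^{-s})=\PP(s<\ell+W_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
A random walk whose steps are at least $h$ visits an interval $[x,x+h)$ at most once. The variable $B$ is such a walk evaluated at an independent Poisson time $P$ of mean $M$. Conditioning on the walk gives
\[
\PP\big(B\in[x,x+h)\big)\le\max_j\PP(P=j)\le CM^{-1/2}.
\]

Let $R$ be an independent variable with density proportional to $x^{-4}\sin^4(x/4)$. Then $\EE|R|<\infty$, and the characteristic function of $R$ vanishes outside $[-1,1]$. Conditioning on $R$ and $L$, we see that for all $s\ge0$ and $x\in\R$,
\[
\big|\PP(L_s+B+hR<x)-\PP(L_s+B<x)\big|\le C(1+\EE|R|)M^{-1/2}.
\]
Put $t=a(1+\eta)$. Adding the independent variable $B$ does not increase the Kolmogorov distance. It is therefore enough to show that $L_t+hR$ and $L_a+hR$ are at Kolmogorov distance at most $C|\eta|$.

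Let $\nu_0$ be the L\'evy measure of $L$ and let $v=\int x^2\,\nu_0(dx)$. We may assume that $v>0$. We have $\EE e^{iuL_s}=e^{s\psi(u)}$, where $\psi(u)=\int(e^{iux}-1-iux)\,\nu_0(dx)$. For all $u$ we have $|\psi(u)|\le vu^2/2$. For $|u|\le1/h$ we also have $\operatorname{Re}\psi(u)\le-vu^2/3$, because $1-\cos y\ge y^2/3$ when $|y|\le1$. As $t\wedge a\ge a/2$, it follows that
\[
\big|e^{t\psi(u)}-e^{a\psi(u)}\big|\le|\eta|\,\frac{avu^2}2\,e^{-avu^2/6},\qquad|u|\le1/h .
\]
By Fourier inversion, the Kolmogorov distance in question is at most
\[
\frac1\pi\int_0^{1/h}\big|e^{t\psi(u)}-e^{a\psi(u)}\big|\frac{du}u\le\frac{|\eta|}{2\pi}\int_0^\infty avu\,e^{-avu^2/6}\,du=\frac{3|\eta|}{2\pi}. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} D. Ahlberg and J. E. Steif, with an appendix by G. Pete. Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 2017.

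\bibitem{Aldous} D. J. Aldous. Threshold limits for cover times. \emph{J. Theoret. Probab.} 4, 1991.

\bibitem{BHJ} A. D. Barbour, L. Holst and S. Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{BL} J. Barrera and G. Lagos. Limit distributions of the upper order statistics for the L\'evy-frailty Marshall-Olkin distribution. arXiv:1811.06034.

\bibitem{FLM} V. Falgas-Ravry, J. Larsson and K. Markstr\"om. Speed and concentration of the covering time for structured coupon collectors. \emph{Adv. Appl. Probab.} 52, 2020. arXiv:1601.04455.

\bibitem{Friedgut} E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.} 12, 1999.

\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov. \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.

\bibitem{GINR} A. V. Gnedin, A. M. Iksanov, P. Negadajlov and U. R\"osler. The Bernoulli sieve revisited. \emph{Ann. Appl. Probab.} 19, 1634--1655, 2009.

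\bibitem{Iv} G. I. Ivchenko. How many samples does it take to see all the balls in an urn? \emph{Math. Notes} 64, 1998.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.

\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 2024. Theorem numbering as in arXiv:1906.05568.

\bibitem{Kolm} A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. \emph{Theory Probab. Appl.} 1, 1956.

\bibitem{LBRV} G. Lagos, J. Barrera, P. Romero and J. Valencia. Limiting behavior of mixed coherent systems with L\'evy-frailty Marshall-Olkin failure times. \emph{Appl. Stoch. Models Bus. Ind.}, 2024.

\bibitem{MS} J.-F. Mai and M. Scherer. L\'evy-frailty copulas. \emph{J. Multivariate Anal.} 100, 2009.

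\bibitem{MO} A. W. Marshall and I. Olkin. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 1967.

\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Sellke} T. M. Sellke. How many iid samples does it take to see all the balls in a box? \emph{Ann. Appl. Probab.} 5, 294--309, 1995.

\bibitem{VM} V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27, 1982.

\end{thebibliography}

\end{document}
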